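# Stochastic Local Curvature Descent: How Many Passes Does a Sum of Squares of Absolutely Convex Functions Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Richtárik, Giancola, Lubczyk and Yadav observed that squares of *absolutely convex* functions carry curvature information that can be read off their gradients, and left the stochastic setting open. We study how many component subgradients are needed to minimize an average of $n$ such squares on $\mathbb R^d$ within a factor $1+\varepsilon$, where $d/n\le\varepsilon\le1$. We assume neither smoothness nor strong convexity, only known bounds on the scale of the problem, which enter through logarithms.

When $n$ exceeds a fixed power of $d$, we prove that the optimal number of passes over the data for randomized methods is, up to polylogarithmic factors,
$$1+\Big(\frac{d^2}{n\varepsilon}\Big)^{1/3}.$$
In particular, accuracy $d/n$ then takes $\tilde\Theta(d^{1/3})$ passes, whereas cutting-plane methods use $\tilde O(d)$. The upper bound is attained by a new method, SLCD2, and the lower bound applies to every randomized algorithm. A simpler method, SLCD1, has exponent $1/2$ in place of $1/3$, needs no further condition on $n$, and uses $O(d^2)$ arithmetic per subgradient.

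## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n\phi_i(x)^2\Big\},\tag{1}$$
with a minimizer $x_\star$ and optimal value $f_\star$. Each $\phi_i$ is *absolutely convex* (Richtárik et al., 2024), meaning that its linearizations $\ell_{i,x}(u):=\phi_i(x)+\langle\nabla\phi_i(x),u-x\rangle$ satisfy
$$|\ell_{i,x}(u)|\le\phi_i(u)\qquad\forall x,u\in\mathbb R^d.\tag{2}$$
Here $\nabla\phi_i(x)$ is a subgradient. An *oracle call* at $(i,x)$ returns $\phi_i(x)$ and $\nabla\phi_i(x)$, and a *pass* means $n$ calls. A point $x$ is an *$\varepsilon$-solution* if $f(x)\le(1+\varepsilon)f_\star$.

Squaring (2) gives a global quadratic minorant of $\phi_i^2$. Richtárik et al. used such minorants in three deterministic methods, LCD1, LCD2 and LCD3, and named the lack of a stochastic theory as their main limitation. For least squares the minorants are exact, so one pass suffices however ill-conditioned the data are. We ask how much of this survives for general $\phi_i$.

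### 1.1 Full-gradient methods

**Cutting planes.** These methods solve (1) in $\tilde O(d)$ passes, with logarithmic dependence on scale and accuracy (Vaidya, 1996; Bertsimas and Vempala, 2004). To our knowledge, this was the best condition-free bound for (1) at accuracies between $d/n$ and $d^2/n$ when $n$ is large.

**Relative accuracy.** Absolutely convex functions coincide with the *strictly positive* functions of Nesterov (2018, Section 7.4). His quasi-Newton method for this class accumulates the same rank-one minorants. Its iteration bound is also at least linear in $d$.

**Mismatched geometry.** Bullins et al. (2026) and Loginov et al. (2026) beat the classical Euclidean rates when the feasible set is a known $\ell_1$ ball. A related effect lies behind our exponent $1/3$, although here the geometry is unknown and the calls are incremental.

### 1.2 Stochastic methods

**Variance reduction.** Accelerated finite-sum methods depend polynomially on smoothness or Lipschitz parameters (Allen-Zhu, 2017). The matching randomized lower bounds of Woodworth and Srebro (2016) use dimensions much larger than $n$. Our regime is $n\ge d$.

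**Incremental second-order methods.** Incremental Gauss–Newton (Bertsekas, 1996), online ridge regression (Azoury and Warmuth, 2001) and the online Newton step (Hazan et al., 2007) accumulate rank-one curvature. The online guarantees scale with the largest individual loss, which in (1) can be $n$ times the average.

**Sparsification.** Jambulapati et al. (2023) sparsify sums of norms in polylogarithmically many passes. For squares of arbitrary norms they show that $\tilde O(d^{3/2}/\varepsilon^2)$ terms suffice. This exceeds $n$ once $\varepsilon\le n^{-1/2}$. We borrow their ideas of obtaining sampling weights from a log-concave measure and of refining a rough approximation scale by scale.

### 1.3 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_{\mathbf A}^2:=\langle\mathbf Ax,x\rangle$, $\mathbb B(x,r)$ for a Euclidean ball, and $a_+:=\max\{a,0\}$. The letter $C$ denotes a universal constant that may change between uses. We fix $\Lambda:=\lceil C\log(2ndB)\rceil$ with $C$ sufficiently large, where $B$ is defined below. The notation $\tilde O$ hides powers of $\Lambda$.

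## 2 Summary of Contributions

Besides absolute convexity, we need only crude bounds on scale.

**Assumption 2.1.** Each $\phi_i$ satisfies (2), $f_\star\ge1$, and $\{x:f(x)\le f(0)\}\subseteq\mathbb B(0,1)$. Moreover, $\phi_i(0)\le B$ and $\|\nabla\phi_i(x)\|\le B$ for all $i$ and $x$, where $B$ is known.

Section 5 explains how to arrange this normalization. The role of a condition number is played by
$$\kappa:=\frac{d^2}{n\varepsilon},$$
which does not depend on the data.

### 2.1 Two new algorithms

Let $d/n\le\varepsilon\le1$. SLCD1 is an incremental Gauss–Newton method with momentum, and needs $\tilde O(1+\kappa^{1/2})$ passes. SLCD2 replaces its quadratic geometry by a log-concave measure on an approximate sublevel set. It needs $\tilde O(1+\kappa^{1/3})$ passes, plus $\tilde O(\mathrm{poly}(d))$ calls. Neither method needs to know $f_\star$.

### 2.2 A matching lower bound

In the same range, every randomized method needs $\tilde\Omega(1+\kappa^{1/3})$ passes. Hence SLCD2 is optimal up to polylogarithmic factors when $n$ dominates its additive term.

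## 3 Two Versions of Stochastic Local Curvature Descent

### 3.1 Common ingredients

**Stages.** A *stage* receives a point $z$ with $F:=f(z)\le f(0)$, and a number $\Delta$ with $\varepsilon F/2<\Delta\le F$. It updates $z$, called the *anchor*, without ever increasing $f(z)$. The numbers $F$ and $\Delta$ stay fixed during the stage. Both methods will have the following property:

> **(H)** If initially $f(z)-f_\star\le\Delta$, then with probability at least $1/2$ the final anchor satisfies $f(z)-f_\star\le\Delta/2$.

Start from $z=0$ and $\Delta=f(0)$. Run $\Lambda$ independent copies of a stage, keep the best output as $z$, and replace $\Delta$ by $\min\{\Delta/2,f(z)\}$. Repeat until $\Delta\le\varepsilon f(z)/2$, which takes $O(\log(2B/\varepsilon))$ repetitions. By (H), with probability at least $2/3$ we end with $f(z)\le f_\star/(1-\varepsilon/2)\le(1+\varepsilon)f_\star$. It therefore suffices to describe one stage.

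**Probing.** To *probe* a distribution, draw independent points $X_1,\dots,X_\Lambda$ from it and set $\sigma_i:=4\max_j\phi_i(X_j)$. For the current anchor, define
$$s_i^2:=\sigma_i^2+\phi_i(z)^2+2F-f(z),\qquad S^2:=\frac1n\sum_is_i^2=\frac1n\sum_i\sigma_i^2+2F.\tag{3}$$
Index $i$ is always sampled with probability $s_i^2/(nS^2)$.

**Sampled models.** Put
$$r_i:=\frac{\phi_i(z)}{s_i}\in[0,1],\qquad h_i(x):=\frac{\phi_i(x)-\phi_i(z)}{s_i}.$$
Fix $\alpha\in(0,1]$. At step $t$, a method chooses $x_t$, samples $i=i_t$, makes one call, and forms
$$y_t:=r_i,\qquad w_t(x):=\alpha\,\frac{\ell_{i,x_t}(x)-\phi_i(z)}{s_i},\qquad q_t(x):=(y_t+w_t(x))^2-y_t^2.$$
We write $b_t:=\nabla w_t=\alpha\nabla\phi_i(x_t)/s_i$ and $\omega_t:=w_t(x_t)=\alpha h_i(x_t)$. By (2), $|y_t+w_t(x)|\le r_i+\alpha h_i(x)$, so
$$q_t(x)\le2\alpha r_ih_i(x)+\alpha^2h_i(x)^2\qquad\forall x.\tag{4}$$
The factor $\alpha$ contracts the problem toward the anchor, as in Doikov and Nesterov (2020), and supplies the momentum.

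### 3.2 Stochastic Local Curvature Descent 1

A stage first computes a matrix $\mathbf P\succ0$ by the sampled rank-one updates of Appendix B.1, and probes $\mathcal N(z,\mathbf P^{-1})$. It sets $\alpha:=\min\{1,\kappa^{-1/2}\}$, $x_1:=z$ and $\mathbf A_1:=\alpha^2\mathbf P$, and iterates
$$\boxed{\mathbf A_{t+1}=\mathbf A_t+b_tb_t^\top,\qquad x_{t+1}=x_t-(y_t+\omega_t)\,\mathbf A_{t+1}^{-1}b_t.}\tag{SLCD1}$$

The steps form $N:=\lceil64/\alpha\rceil$ rounds of $m:=\lceil n\Lambda^C\rceil$ steps each. After a round with average iterate $\bar x$, the anchor becomes the better of $z$ and $z+\frac\alpha4(\bar x-z)$, and (3) is recomputed. The numbers $\sigma_i$, the iterate and the matrix carry over to the next round.

### 3.3 Stochastic Local Curvature Descent 2

We use small universal constants $\zeta,\alpha_0$ and large ones $C_1,C_2$, fixed in Appendix C. Put $\eta:=\zeta/48$, $\rho:=\zeta/2$, $N_0:=\max\{1,\kappa^{1/3}\}$, and
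$$\alpha:=\frac{\alpha_0}{N_0},\qquad\gamma:=\frac{\Lambda d}{N_0},\qquad\Gamma:=C_2\Lambda(\gamma+\alpha^2\gamma^2),\qquad N:=\Big\lceil\frac{16}{\rho\alpha}\Big\rceil.$$
A *moment estimate* of a distribution with mean $c$ and covariance $\Sigma$ is a pair $(\hat c,\hat\Sigma)$ with $\|\hat c-c\|_{\Sigma^{-1}}\le\zeta/32$ and $\Sigma\preceq\hat\Sigma\preceq2\Sigma$.

A stage first builds a convex body $\mathcal K$, described by $\tilde O(d^5)$ sampled components, such that
$$\{f\le2F\}\cap\mathbb B(0,2)\subseteq\mathcal K\subseteq\{f\le8F\}\cap\mathbb B(0,2).\tag{5}$$
It initializes a convex penalty $V\equiv0$ and performs $N$ rounds of the following form.

1. Let $\mu$ have density proportional to $e^{-V}$ on $\mathcal K$. Probe $\mu$, compute a moment estimate $(\bar c,\bar\Sigma)$ of it, and set $\theta:=\alpha\Delta/(8S^2)$.

2. Set $\mathbf A:=2\alpha^2\bar\Sigma^{-1}$ and $\mathcal E:=\{x:\|x-\bar c\|_{\bar\Sigma^{-1}}\le C_1\gamma\}$. Define the probability measure $\pi\propto e^{-\frac12\|x-\bar c\|_{\mathbf A}^2}\mathbf 1_{\mathcal E}\,\mu$.

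3. Take steps $t=1,2,\dots$ in blocks. When a block begins at step $t_0$, compute a moment estimate $(\hat c,\hat\Sigma)$ of the distribution proportional to $e^{-\eta\sum_{j<t_0}q_j}\pi$. Within the block, use
$$\boxed{x_t=\hat c-\zeta\,\hat\Sigma\sum_{t_0\le j<t}2y_jb_j.}\tag{SLCD2}$$
The block is *complete* once $\|\sum2y_jb_j\|_{\hat\Sigma}^2+\sum(\omega_j^2+\|b_j\|_{\hat\Sigma}^2)\ge1$, with sums over its steps. Stop at the first step $T$ at which $T\theta\ge\Gamma$ or at least $\Gamma$ blocks are complete.

4. Let $\bar x$ be the average of $x_1,\dots,x_T$ and $z':=z+\rho\alpha(\bar x-z)$. If $f(z')\le f(z)-\rho\alpha\Delta/8$, *accept* $z'$ as the new anchor. Otherwise *reject* it and update
$$V\leftarrow V+\frac{20\gamma}{\zeta\Gamma}L_+,\qquad\text{where } L:=\sum_{t\le T}(q_t+2\theta).$$

As in accelerated level methods (Lan, 2015), each round improves either the anchor or the localization. Here a rejection shrinks the localization mass by a factor $e^{-\gamma/2}$, which is worth about $\gamma$ ordinary cuts. The reason is Paouris' inequality: all but $e^{-\gamma}$ of the mass lies within $O(\gamma)$ standard deviations of the mean, and $\tilde O(n)$ sampled models suffice to search this region.

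## 4 Convergence Rates

**Theorem 4.1 (Convergence of SLCD1).** *Let Assumption 2.1 hold and $d/n\le\varepsilon\le1$. With probability at least $2/3$, SLCD1 returns an $\varepsilon$-solution using*
$$\tilde O\big(n(1+\kappa^{1/2})\big)=\tilde O\big(n+d\sqrt{n/\varepsilon}\big)$$
*oracle calls and $O(d^2)$ amortized arithmetic operations per call.*

**Theorem 4.2 (Convergence of SLCD2).** *There is a universal constant $c_\star$ with the following property. Let Assumption 2.1 hold and $d/n\le\varepsilon\le1$. With probability at least $2/3$, SLCD2 returns an $\varepsilon$-solution using*
$$\tilde O\big(n(1+\kappa^{1/3})+d^{c_\star}\big)$$
*oracle calls.*

**Theorem 4.3 (Lower bound).** *Let $n\ge d$, $0<\varepsilon\le1$ and $B\ge6nd^2$. Suppose that a randomized algorithm returns an $\varepsilon$-solution with probability at least $2/3$ for every instance and subgradient oracle satisfying Assumption 2.1. Then its worst-case number of calls is*
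$$\Omega\bigg(n\Big(1+\frac{\min\{\kappa^{1/3},\sqrt d\}}{\log(2nd)}\Big)\bigg).$$

The proofs are in Appendices B, C and D. Since $\varepsilon\ge d/n$ means $\kappa\le d$, the last two theorems match.

**Corollary 4.4 (Optimal complexity).** *Let $n\ge d^{c_\star}$, $d/n\le\varepsilon\le1$ and $B\ge6nd^2$. The randomized oracle complexity of finding an $\varepsilon$-solution under Assumption 2.1 is*
$$\tilde\Theta\big(n+n^{2/3}d^{2/3}\varepsilon^{-1/3}\big).$$

**A threshold at $n\approx d^2/\varepsilon$.** Theorems 4.1 and 4.3 do not need $n\ge d^{c_\star}$. They show that polylogarithmically many passes suffice when $n\ge d^2/\varepsilon$, and that $\tilde\Omega(d^{\delta/3})$ passes are necessary when $n=d^{2-\delta}/\varepsilon$ with $0<\delta\le1$.

**High accuracy.** At $\varepsilon=\sqrt d/n$, Theorem 4.3 gives $\tilde\Omega(n\sqrt d)$ calls. This rules out a bound of the form $\tilde O(n+\mathrm{poly}(d))\cdot\mathrm{polylog}(1/\varepsilon)$ for (1).

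## 5 Examples and Normalization

**Example 5.1 (Robust least squares).** For a compact set $\mathcal U_i\subset\mathbb R^{d+1}$, let
$$\phi_i(x)=\max_{(a,b)\in\mathcal U_i}|\langle a,x\rangle-b|.$$
A maximizing pair supplies a subgradient satisfying (2). Then (1) is adversarially robust linear regression, and an oracle call computes the worst perturbation of one sample. Conversely, by (2), every absolutely convex function is a supremum of absolute values of affine functions.

**Example 5.2 (Arbitrary norms).** The choice $\phi_i(x)=\|\mathbf M_ix-v_i\|_{(i)}$ is allowed for any seminorms $\|\cdot\|_{(i)}$, including $\ell_1$, spectral and nuclear norms.

**Normalization.** Suppose that we know only $\|x_\star\|\le R$, $\phi_i(0)\le G$ and $\|\nabla\phi_i\|\le G/R$. For $\delta>0$, replace $\phi_i$ by $(\phi_i^2+\delta+\delta\|x\|^2/R^2)^{1/2}$. By Cauchy–Schwarz, this preserves (2). After rescaling arguments and values, Assumption 2.1 holds with $\log B=O(\log(2+G^2/\delta))$. An $\varepsilon$-solution of the new problem satisfies $f(x)\le(1+\varepsilon)f_\star+4\delta$. This also covers $f_\star=0$.

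## 6 Conclusion

For $n\ge d^{c_\star}$ and $d/n\le\varepsilon\le1$, we determined the randomized complexity of (1) up to polylogarithmic factors. A gap remains for smaller $n$, where the exponent of $\kappa$ lies between $1/3$ and $1/2$, and for $\varepsilon<d/n$. SLCD2 is a theoretical method. We have not optimized $c_\star$, and we report no experiments.

# Appendix

## A Common Tools

### A.1 Known facts on log-concave measures

Let $X$ have a log-concave density on $\mathbb R^d$, with mean $c$ and covariance $\Sigma$.

**(F1)** For $g\ne0$, the variable $Y=\langle g,X-c\rangle/\|g\|_\Sigma$ has density at most $1$, and $\mathbb P(|Y|\ge t)\le e^{1-t}$ (Lovász and Vempala, 2007). Hence $\mathbb EY^4\le C$, and $\mathbb Ee^{\lambda Y}\le e^{6\lambda^2}$ for $|\lambda|\le1/2$.

**(F2)** For $t\ge\sqrt d$, $\mathbb P(\|X-c\|_{\Sigma^{-1}}\ge Ct)\le e^{-t}$ (Paouris, 2006).

**(F3)** If $X$ is uniform on a convex body, then $\|x-c\|_{\Sigma^{-1}}\le d+1$ on that body (Kannan et al., 1995).

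**(F4)** Call the law *$\mathbf A$-strongly log-concave* if its density times $e^{\frac12\|x\|_{\mathbf A}^2}$ is log-concave. In that case $\Sigma\preceq\mathbf A^{-1}$ (Brascamp and Lieb, 1976). Applying this to all exponential tilts gives $\mathbb P(\langle g,X-c\rangle\ge t)\le e^{-t^2/2}$ for $t\ge0$ and $\|g\|_{\mathbf A^{-1}}\le1$.

**(F5)** Let $\mathcal K\subseteq\mathbb B(0,2)$ be a convex body of volume at least $e^{-H}$, given by a separation oracle. Let $W$ be a known convex function that is $e^H$-Lipschitz on $\mathbb B(0,2)$. With $\mathrm{poly}(d,H)$ separation calls, one can sample from the density proportional to $e^{-W}\mathbf 1_{\mathcal K}$ within total variation $e^{-H}$, and compute a moment estimate with failure probability $e^{-H}$. This is the sampling and rounding result of Lovász and Vempala (2006), initialized by the ellipsoid method (Grötschel et al., 1988).

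### A.2 Probing and sampling

Absolute convexity lets a few function values bound all subgradients, including those never observed.

**Lemma A.1.** *Probe a log-concave distribution with covariance $\Sigma$. Then $S^2\le16\sum_jf(X_j)+2F$. With probability at least $1-n2^{-\Lambda}$,*
$$\|\nabla\phi_i(x)\|_\Sigma\le\sigma_i\qquad\text{for all }i\text{ and all }x\in\mathbb R^d.\tag{6}$$

*Proof.* The first claim follows from (3). Let $v_i:=\sup_x\|\nabla\phi_i(x)\|_\Sigma$. For $0<v<v_i$, choose $x$ with $\|\nabla\phi_i(x)\|_\Sigma\ge v$. By (F1), the density of $\ell_{i,x}(X)$ is at most $1/v$. So (2) gives
$$\mathbb P(\phi_i(X)<v/4)\le\mathbb P(|\ell_{i,x}(X)|<v/4)\le1/2.$$
Letting $v\uparrow v_i$ shows that $\mathbb P(\sigma_i<v_i)\le2^{-\Lambda}$. Take a union bound over $i$. ∎

Below, $\mathbb E_i$ averages over a sampled index, and $\mathbb E_t$ averages over $i_t$ given $x_t$ and the past.

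**Lemma A.2.** *For $\beta\in(0,1]$ and $x\in\mathbb R^d$, writing $h_i=h_i(x)$,*
$$\begin{aligned}f(z+\beta(x-z))-f(z)&\le S^2\,\mathbb E_i[2\beta r_ih_i+\beta^2h_i^2]\\&=\beta(f(x)-f(z))-\beta(1-\beta)S^2\,\mathbb E_ih_i^2,\end{aligned}\tag{7}$$
$$S^2\,\mathbb E_ih_i^2\le2(f(z)-f_\star)+2(f(x)-f_\star).\tag{8}$$
*For $T$ steps with the same anchor and scales, and average iterate $\bar x$,*
$$\sum_t\mathbb E_t[2y_t\omega_t+\beta\omega_t^2]\ge\frac T{\beta S^2}\big(f(z+\beta\alpha(\bar x-z))-f(z)\big).\tag{9}$$

*Proof.* The middle expression in (7) equals $\frac1n\sum_i((1-\beta)\phi_i(z)+\beta\phi_i(x))^2-f(z)$. Convexity and nonnegativity of $\phi_i$ give the inequality, and expanding the square gives the equality. Taking $\beta=1/2$ and using $f\ge f_\star$ gives (8). For (9), apply (7) at each $x_t$ with $\beta\alpha$ in place of $\beta$, divide by $\beta S^2$, and use convexity of $f$. ∎

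We also use the standard determinant bound. Suppose that $\mathbf A_{t+1}=\mathbf A_t+v_tv_t^\top$ and $\|v_t\|^2_{\mathbf A_1^{-1}}\le d$. Then
$$\sum_{t\le T}\min\{1,\|v_t\|^2_{\mathbf A_t^{-1}}\}\le2\log\frac{\det\mathbf A_{T+1}}{\det\mathbf A_1}\le2d\log(1+T).\tag{10}$$
The first step uses $\min\{1,u\}\le2\log(1+u)$. The second uses the AM–GM inequality for eigenvalues.

## B Stochastic Local Curvature Descent 1 (SLCD1)

### B.1 Derivation of the initial metric

Here the anchor is fixed and $f(z)=F$. Start with $\mathbf P=\mathbf I$ and perform $\Lambda$ phases. A phase probes $\mathcal N(z,\mathbf P^{-1})$ and sets $\mathbf P_1=\mathbf P$. For $t=1,\dots,T:=\lceil Cd\Lambda^3\rceil$, it draws $g_t\sim\mathcal N(0,\mathbf I)$ and an index $i_t$, and sets
$$\xi_t=z+\mathbf P_t^{-1/2}g_t,\qquad a_t=\nabla\phi_{i_t}(\xi_t)/s_{i_t},\qquad\mathbf P_{t+1}=\mathbf P_t+d\,a_ta_t^\top.$$
The phase ends with $\mathbf P\leftarrow\mathbf P_{T+1}$. After the last phase, probe $\mathcal N(z,\mathbf P^{-1})$ once more. The total cost is $\tilde O(n+d)$ calls.

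**Lemma B.1.** *With probability at least $0.9$, the last probe satisfies (6) with $\Sigma=\mathbf P^{-1}$, and*
$$S^2=\tilde O(F),\qquad\|x_\star-z\|_{\mathbf P}^2=\tilde O(d^2).$$

*Proof.* Let $\Psi(\mathbf P):=\mathbb Ef(X)$ for $X\sim\mathcal N(z,\mathbf P^{-1})$. By Jensen's inequality, $\Psi\ge F$, and the expectation of any convex function of $X$ is nonincreasing in $\mathbf P$.

Consider one phase. Call its probe *good* if (6) holds and each $\sigma_i$ is at least a median of $\phi_i(X)$. This has probability at least $1-2n2^{-\Lambda}\ge3/4$. Condition on a good probe. Gaussian concentration gives $\mathbb E\phi_i(X)^4\le Cs_i^4$, and by monotonicity the same bound holds for each $\xi_t$.

Put $Z_t:=h_{i_t}(\xi_t)_+^2$ and $\lambda_t:=d\|a_t\|^2_{\mathbf P_t^{-1}}$. Convexity gives $h_{i_t}(\xi_t)\le\langle a_t,\xi_t-z\rangle$, so $Z_t\le\lambda_t\|g_t\|^2/d$. Consequently,
$$Z_t\le\min\{1,\lambda_t\}\,\big(Z_t+\|g_t\|^2/d\big).$$
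The last factor has second moment at most $C$. By Cauchy–Schwarz, (10), and the choice of $T$,
$$\frac1T\sum_t\mathbb EZ_t\le C\sqrt{\frac{d\log(1+T)}T}\le\frac1{144\Lambda}.$$

Since $\phi_i^2\le2\phi_i(z)^2+2s_i^2(h_i)_+^2$, we have $\Psi(\mathbf P_t)\le2F+2S^2\,\mathbb E[Z_t\mid\mathbf P_t]$. Given a good probe, therefore, $\mathbb E\Psi(\mathbf P_{T+1})\le2F+S^2/(72\Lambda)$. Lemma A.1 gives $\mathbb ES^2\le18\Lambda\Psi(\mathbf P_1)$, and $\Psi$ does not increase after a bad probe either. Thus
$$\mathbb E[\Psi(\mathbf P_{T+1})\mid\mathbf P_1]\le2F+\tfrac12\Psi(\mathbf P_1).$$
As $\Psi(\mathbf I)\le2F+2B^2d$ and $F\ge1$, the final matrix satisfies $\mathbb E\Psi(\mathbf P)\le5F$. The last probe then has $\mathbb ES^2\le90\Lambda F$.

By (2), $|\langle\nabla\phi_i(x),x_\star-z\rangle|\le\phi_i(x_\star)+\phi_i(z)$ for every $x$. Each update therefore adds at most $4dF/S^2\le2d$ to $\|x_\star-z\|_{\mathbf P}^2$ in expectation. The initial value is at most $4$, so the final expectation is $\tilde O(d^2)$. Markov's inequality and Lemma A.1 finish the proof. ∎

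### B.2 Convergence proof

**Lemma B.2.** *If $\|b_t\|_{\mathbf A_1^{-1}}\le1$ for all $t$, then for every $u$ the iterates of SLCD1 satisfy*
$$\sum_{t\le T}\big(2y_t\omega_t+\tfrac14\omega_t^2\big)\le\sum_{t\le T}q_t(u)+\|u-x_1\|^2_{\mathbf A_1}+4d\log(1+T).$$

*Proof.* By induction, $x_t$ minimizes $\|x-x_1\|^2_{\mathbf A_1}+\sum_{j<t}q_j(x)$, whose Hessian is $2\mathbf A_t$. Let $\lambda_t:=\|b_t\|^2_{\mathbf A_t^{-1}}\le1$. Adding $q_t$ changes the minimum by
$$\frac{(y_t+\omega_t)^2}{1+\lambda_t}-y_t^2=\max_v\big\{2v(y_t+\omega_t)-(1+\lambda_t)v^2\big\}-y_t^2.$$
Choose $v=y_t+\omega_t/4$. Since $v^2\le2+\omega_t^2/8$, the change is at least $2y_t\omega_t+\omega_t^2/4-2\lambda_t$. Sum over $t$ and apply (10). ∎

*Proof of Theorem 4.1.* Condition on an outcome of Appendix B.1 satisfying Lemma B.1. Then $\|b_t\|_{\mathbf A_1^{-1}}\le\sigma_{i_t}/s_{i_t}\le1$. By (3), $S$ is the same in all rounds. Let $z_0,\dots,z_N$ be the anchors, and put
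$$D:=\alpha^2\|x_\star-z_0\|_{\mathbf P}^2+4d\log(1+mN).$$

Take expectations in Lemma B.2 with $u=x_\star$. Bound the left side using (9) with $\beta=1/4$, and the right side using (4) and (7). This gives
$$\frac{4m}{S^2}\,\mathbb E[f(z_N)-f(z_0)]\le-\frac{\alpha m}{S^2}\sum_{k<N}\mathbb E[f(z_k)-f_\star]+D.$$
Since $f(z_k)$ is nonincreasing and $f(z_0)-f_\star\le\Delta$,
$$\alpha N\,\mathbb E[f(z_N)-f_\star]\le4\Delta+S^2D/m.$$

Now $S^2D/\Delta=\tilde O((\alpha^2d^2+d)/\varepsilon)=\tilde O(n)$, so our choice of $m$ makes the last term at most $4\Delta$. Hence $\mathbb E[f(z_N)-f_\star]\le\Delta/8$. By Markov's inequality, the final gap is at most $\Delta/2$ with overall probability at least $0.9\cdot\frac34$. This proves (H).

A stage makes $\tilde O(n/\alpha)$ calls. Maintaining Cholesky factors under rank-one updates costs $O(d^2)$ operations per step, including the Gaussian draws. ∎

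## C Stochastic Local Curvature Descent 2 (SLCD2)

A stage relies on at most $(nd\Lambda)^{O(1)}$ probes, samples, moment estimates and concentration bounds. Each fails with probability $O(n2^{-\Lambda})$, where an approximate sample fails if it differs from a coupled exact one. By the choice of $\Lambda$, the probability of any failure is at most $1/8$. Martingale bounds that depend on these events are applied to processes stopped at the first failure. A stage that exceeds its call budget returns its current anchor.

### C.1 Derivation of the body $\mathcal K$

**Lemma C.1.** *Barring failures, $\tilde O(n+\mathrm{poly}(d))$ calls produce a convex body satisfying (5), with a separation oracle that costs $\tilde O(d^5)$ calls.*

*Proof.* Start with $\mathcal K_0=\mathbb B(0,2)$ and $F_0=9B^2$. We maintain
$$\{f\le2F\}\cap\mathbb B(0,2)\subseteq\mathcal K_j\subseteq\{f\le F_j\}\cap\mathbb B(0,2).$$
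Let $r_0:=\varepsilon/(24B^2)$. Since $\sqrt f$ is $B$-Lipschitz and $f_\star\le B^2$,
$$f(u)\le f_\star+\varepsilon/8\le f_\star+\Delta/4\le2F\qquad\forall u\in\mathbb B(x_\star,r_0).\tag{11}$$
So each $\mathcal K_j$ contains this ball, and (F5) applies with $H=O(d\Lambda)$.

While $F_j>8F$, probe the uniform distribution on $\mathcal K_j$, whose covariance we denote by $\Sigma$. Then $S^2\le17\Lambda F_j$. By (6), each $\phi_i/s_i$ is $1$-Lipschitz in $\|\cdot\|_{\Sigma^{-1}}$. It is at most $1/4$ at $X_1$, so by (F3) it is at most $5d$ on $\mathcal K_j$.

For a sampled index $i$, the function $S^2\phi_i^2/s_i^2$ has mean $f$. On $\mathcal K_j$ it is bounded by $O(\Lambda d^2F_j)$ and is $O(\Lambda dF_j)$-Lipschitz in the same norm. Let $\tilde f$ be the average of $\tilde O(d^5)$ independent copies. Hoeffding's inequality on a $1/(C\Lambda d)$-net of size $e^{\tilde O(d)}$ gives $|\tilde f-f|\le F_j/8$ throughout $\mathcal K_j$, with probability at least $1-e^{-\Lambda}$.

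Then $\mathcal K_{j+1}:=\mathcal K_j\cap\{\tilde f\le3F_j/8\}$ and $F_{j+1}:=F_j/2$ preserve the invariant. There are $O(\Lambda)$ such steps. Values and subgradients of the stored functions $\tilde f$ provide the separation oracle. ∎

### C.2 The inner iteration

Step 3 is a lazy form of exponentially weighted online optimization (Hazan et al., 2007). Laziness matters because every moment estimate requires calls to the oracle for $\mathcal K$.

**Lemma C.2.** *There is a universal $\zeta\in(0,1/4]$ with the following property. Suppose that $\pi$ is $\mathbf A$-strongly log-concave, $y_t\in[0,1]$ and $\|b_t\|_{\mathbf A^{-1}}\le1$. If $J$ blocks are complete after $T$ steps, then*
$$\log\int e^{-\eta\sum_{t\le T}q_t}\,d\pi\le-\eta\Big[\sum_{t\le T}(2y_t\omega_t+\zeta\omega_t^2)+\frac{\zeta(J-1)}8\Big].$$

*Proof.* Fix a block, and let all sums range over its steps. Let $X$ have the distribution estimated at its start, with mean $c$ and covariance $\Sigma$. Expectations refer only to $X$. Since the $q_t$ are convex, this distribution is $\mathbf A$-strongly log-concave. By (F4), $\|b_t\|_\Sigma\le1$ and $\|b_t\|^2_{\hat\Sigma}\le2$. Put
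$$g:=\sum2y_tb_t,\qquad v:=\sum(\omega_t^2+\|b_t\|^2_{\hat\Sigma}),\qquad Q(x):=\sum w_t(x)^2.$$
The stopping rule gives $\|g\|_{\hat\Sigma}\le1+2\sqrt2\le4$, and
$$\|x_t-c\|_{\Sigma^{-1}}\le\zeta/32+\sqrt2\,\zeta\le1.\tag{12}$$

*The quadratic part.* We claim that $\mathbb Ee^{-Q(X)}\le e^{-c_0v}$ for a universal $c_0\in(0,1]$.

By (12), $|\omega_t-w_t(c)|\le\|b_t\|_\Sigma$. Hence $v\le\sum(2w_t(c)^2+4\|b_t\|_\Sigma^2)\le4\,\mathbb EQ$. By (F1) and Minkowski's inequality, $\mathbb EQ^2\le C(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge v/8)\ge1/C$, which proves the claim for $v\le100$.

If $v>100$, the last step has $\omega_t^2\ge v-3$, so $|w_t(c)|\ge\sqrt{v-3}-1\ge\sqrt{v/2}$. By (F4), $|w_t(X)|\le|w_t(c)|/2$ has probability at most $e^{-w_t(c)^2/8}$. Thus $\mathbb Ee^{-Q}\le2e^{-v/16}\le e^{-v/32}$. This proves the claim, and we fix $\zeta:=c_0/4$.

*The linear part.* From the update rule,
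$$\begin{aligned}\sum2y_tw_t(x)&=\sum2y_t\omega_t+\langle g,x-\hat c\rangle+\frac\zeta2\Big(\|g\|^2_{\hat\Sigma}-\sum\|2y_tb_t\|^2_{\hat\Sigma}\Big)\\&\ge\sum2y_t\omega_t+\langle g,x-\hat c\rangle+\frac\zeta2\|g\|^2_{\hat\Sigma}-2\zeta v.\end{aligned}$$
Also $|\langle g,c-\hat c\rangle|\le\zeta/8$. Since $\eta=\zeta/48$, (F1) gives
$$\tfrac12\log\mathbb Ee^{-2\eta\langle g,X-\hat c\rangle}\le\frac{\eta\zeta}8+12\eta^2\|g\|^2_{\hat\Sigma}=\eta\Big(\frac\zeta8+\frac\zeta4\|g\|^2_{\hat\Sigma}\Big).$$

*Combining the parts.* By Jensen's inequality and the claim, $\frac12\log\mathbb Ee^{-2\eta Q}\le-4\eta\zeta v$. Cauchy–Schwarz now yields
$$\log\mathbb Ee^{-\eta\sum q_t(X)}\le-\eta\Big[\sum2y_t\omega_t+\frac\zeta4\|g\|^2_{\hat\Sigma}+2\zeta v-\frac\zeta8\Big].$$
We have $2\zeta v\ge\zeta\sum\omega_t^2+\zeta v$. In a complete block, $\frac\zeta4\|g\|^2_{\hat\Sigma}+\zeta v\ge\zeta/4$. Sum over the blocks, of which at most one is incomplete. The left sides telescope to the stated integral. ∎

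### C.3 One round

We show that a rejection removes a great deal of mass, while points near $x_\star$ are barely penalized.

**Lemma C.3.** *Barring failures, a rejected round multiplies $\int_{\mathcal K}e^{-V}$ by at most $e^{-\gamma/2}$.*

*Proof.* Let $\Sigma$ be the covariance of $\mu$. Since $N_0\le d^{1/3}$, we have $\gamma\ge\Lambda\sqrt d$. By (F2), we can fix $C_1$ so that $\mu(\mathcal E^c)\le e^{-\gamma}$. In particular, the probe point $X_1$ lies in $\mathcal E$ except with probability $e^{-\Lambda}$. Since $\mathbf A\succeq\alpha^2\Sigma^{-1}$, (6) gives $\|b_t\|_{\mathbf A^{-1}}\le1$, and Lemma C.2 applies.

Every distribution in Step 3 is supported on $\mathcal E$. So its mean lies in $\mathcal E$ and its covariance is at most $(C_1\gamma)^2\bar\Sigma$. By (12), $\|x_t-\bar c\|_{\bar\Sigma^{-1}}\le2C_1\gamma$. By (6), for every $i$,
$$\phi_i(x_t)/s_i\le\tfrac14+\|x_t-X_1\|_{\Sigma^{-1}}\le C\gamma.$$
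Thus $|\omega_t|\le\bar\omega:=C\alpha\gamma$ whichever index is sampled.

Put $p_t:=2y_t\omega_t+\zeta\omega_t^2$ and $\lambda:=\rho/(2+\bar\omega)^2$. Then $|\lambda p_t|\le1$ and $\lambda p_t^2\le\rho\omega_t^2$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, and $\zeta-\rho=\rho$, we get
$$\mathbb E_te^{-\lambda p_t}\le\exp\big(-\lambda\,\mathbb E_t[2y_t\omega_t+\rho\omega_t^2]\big).$$
By the maximal inequality for nonnegative supermartingales, except with probability $e^{-\Lambda}$,
$$\sum_{t\le T}p_t\ge\sum_{t\le T}\mathbb E_t[2y_t\omega_t+\rho\omega_t^2]-\Lambda/\lambda.$$

In a rejected round, $f(z')-f(z)>-\rho\theta S^2$. By (9), the sum on the right is then at least $-T\theta$. Lemma C.2 gives
$$\log\int e^{-\eta L}d\pi\le-\eta\Big[T\theta+\frac{\zeta(J-1)}8-\frac\Lambda\lambda\Big]\le-\frac{\eta\zeta\Gamma}{10}.$$
The last inequality holds for large $C_2$, because $\max\{T\theta,J\}\ge\Gamma$ and $\Lambda/\lambda=O(\Lambda(1+\alpha^2\gamma^2))$.

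Markov's inequality gives $\pi(L\le\zeta\Gamma/20)\le e^{-\eta\zeta\Gamma/20}$. On $\mathcal E$ we have $d\mu/d\pi\le e^{C_1^2\alpha^2\gamma^2}$. Enlarging $C_2$ if necessary,
$$\mu(L\le\zeta\Gamma/20)\le e^{-\gamma}+e^{C_1^2\alpha^2\gamma^2-\eta\zeta\Gamma/20}\le2e^{-\gamma}.$$
The penalty never decreases, and outside this set it increases by at least $\gamma$. So the integral is multiplied by at most $3e^{-\gamma}\le e^{-\gamma/2}$. ∎

**Lemma C.4.** *Suppose that a round begins with $\Delta/2<f(z)-f_\star\le\Delta$. If $\alpha_0$ is small enough, then for each $u\in\mathbb B(x_\star,r_0)$ the conditional expected increase of $V(u)$ is at most $\gamma/64$.*

*Proof.* Condition also on the probe, and write $h_i=h_i(u)$. By (11), $f(u)-f(z)\le-\Delta/4$. So (7) with $\beta=1$ gives $\mathbb E_i[2\alpha r_ih_i]\le-2\theta$. By (4),
$$L(u)\le\sum_{t\le T}\big(2\alpha r_{i_t}h_{i_t}-\mathbb E_i[2\alpha r_ih_i]\big)+\alpha^2\sum_{t\le T}h_{i_t}^2.$$

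The stopping time $T$ is at most $\lceil\Gamma/\theta\rceil\le2\Gamma/\theta$, and (8) gives $\mathbb E_ih_i^2\le4\Delta/S^2$. The second term therefore has expectation at most $64\alpha\Gamma$. The first is a stopped martingale with second moment at most $256\alpha\Gamma$. Since $\Gamma\ge1$,
$$\mathbb EL(u)_+\le16\sqrt{\alpha\Gamma}+64\alpha\Gamma\le80\sqrt\alpha\,\Gamma.$$
The expected increase of $V(u)$ is thus at most $1600\sqrt{\alpha_0}\,\gamma/\zeta$. Fix $\alpha_0$ so that this is at most $\gamma/64$. ∎

### C.4 Convergence proof

*Proof of Theorem 4.2.* We first verify (H). Each acceptance lowers $f(z)$ by at least $\rho\alpha\Delta/8$. So at most $8/(\rho\alpha)\le N/2$ rounds are accepted. Barring failures, Lemma C.3 shows that the final penalty satisfies
$$\int_{\mathcal K}e^{-V}\le e^{-\gamma N/4}\operatorname{vol}\mathbb B(0,2).$$
Let $\bar V$ be the average of $V$ over $\mathbb B(x_\star,r_0)\subseteq\mathcal K$. By Jensen's inequality, the integral is at least $e^{-\bar V}\operatorname{vol}\mathbb B(x_\star,r_0)$. Since $\gamma N\ge16\Lambda d$ and $\log(2/r_0)\le\Lambda$,
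$$\bar V\ge\gamma N/4-d\log(2/r_0)\ge\gamma N/8.$$

Let $Y$ be the total increase of $\bar V$ in rounds that begin with $f(z)-f_\star>\Delta/2$. Lemma C.4 gives $\mathbb EY\le\gamma N/64$, so $\mathbb P(Y\ge\gamma N/8)\le1/8$. If the final gap exceeds $\Delta/2$, then $Y=\bar V$. Including failures, this happens with probability at most $1/4$, which proves (H).

It remains to count calls. By (5) and Lemma A.1, $S^2=O(\Lambda F)$. The number of steps in a round is therefore at most
$$\frac{2\Gamma}\theta=\tilde O\Big(\frac{\gamma+\alpha^2\gamma^2}{\alpha\varepsilon}\Big)=\tilde O\Big(\frac d\varepsilon+\frac{d^2}{N_0^3\varepsilon}\Big)=\tilde O(n).$$
Probing and evaluating $f(z')$ also cost $\tilde O(n)$. Over $N=O(N_0)$ rounds, this gives $\tilde O(n(1+\kappa^{1/3}))$.

Finally, the rounds use $O(N(\Gamma+\Lambda))=\tilde O(d^2)$ samples and moment estimates. We check that (F5) applies to them. Since $s_i\ge1$, each $q_t$ is $O(B^2)$-Lipschitz on $\mathbb B(0,2)$. So $V$ and all partial sums of the $q_t$ are $e^{O(\Lambda)}$-Lipschitz there. Contracting $\mathcal K$ by a factor $e^{-O(\Lambda)}$ toward a minimizer of $V$ on $\mathcal K$ shows that the density of $\mu$ is at most $e^{O(d\Lambda)}$. It follows that $\Sigma\succeq e^{-O(d\Lambda)}\mathbf I$ and $\operatorname{vol}(\mathcal K\cap\mathcal E)\ge e^{-O(d\Lambda)}$.

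Thus (F5) always applies with $H=O(d\Lambda)$. Each separation call costs $\tilde O(d^5)$ oracle calls. Together with Lemma C.1, the additional cost is $\tilde O(d^{c_\star})$ for a universal $c_\star$. ∎

## D The Lower Bound

We place the links of Nesterov's chain quadratic in random components, in the spirit of Arjevani and Shamir (2016). The links are hidden using random directions (Nemirovski, 1994) and a norm shared by all components. This norm plays the role of the wall function of Bubeck et al. (2019). It looks Euclidean in unexplored directions but is small at the solution.

### D.1 A bound of $n/4$

Let $\phi_i(x)=\max\{1,\|x\|\}$ for all indices except a uniformly random one. For that index, also include $2\sqrt n\,|x_1-\varsigma|$ in the maximum, where $\varsigma$ is a random sign. Then $f_\star=1$, while $\varsigma x_1\le0$ implies $f(x)\ge4$.

With at most $n/4$ calls, an algorithm finds the special index with probability at most $1/4$. Its success probability is therefore at most $5/8<2/3$. After rescaling $x$ by a factor $3$, Assumption 2.1 holds with $B=6\sqrt n$.

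### D.2 Construction

Put
$$\tau:=\sqrt{\frac{4\log(40nd)}d},\qquad M:=\Big\lfloor\min\Big\{\frac1{3\tau},\ (32n\varepsilon\tau^4)^{-1/3}\Big\}\Big\rfloor.$$
We show that, if $M\ge1$, then $nM/32$ calls do not suffice. Together with Appendix D.1, this proves Theorem 4.3. Note that $M\ge1$ implies $\tau\le1/3$, and that $M\le\sqrt d/6\le\min\{d,n\}/2$.

Draw uniformly random orthonormal vectors $u_1,\dots,u_M$. Independently, draw uniformly random distinct indices $i_0,\dots,i_{M-1}$. For $0\le k\le M$, define the norm
$$\|x\|_{(k)}:=\max\{\langle a,x\rangle:\ \|a\|\le1,\ |\langle a,u_j\rangle|\le\tau\text{ for }j\le k\}.\tag{13}$$
Define the links
$$\psi_0(x):=\frac1{2\tau}\Big|\frac1{\tau M}-\langle u_1,x\rangle\Big|,\qquad\psi_j(x):=\frac{|\langle u_j-u_{j+1},x\rangle|}{2\tau}\quad(1\le j<M).$$
Set $\phi_{i_j}:=\max\{1,\|\cdot\|_{(M)},\psi_j\}$, and $\phi_i:=\max\{1,\|\cdot\|_{(M)}\}$ for all other $i$.

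The oracle returns a subgradient of the first listed term attaining the maximum. For the norm, it returns the maximizer in (13) of least Euclidean length. By Example 5.1, (2) holds.

At $x_\star:=\frac1{\tau M}\sum_ju_j$, all links vanish and $\|x_\star\|_{(M)}\le1$. Hence $f_\star=1$. Moreover, $\phi_i(0)\le d$, $\|\nabla\phi_i\|\le\sqrt d$ and $\|x\|_{(M)}\ge\tau\|x\|$. The set $\{f\le f(0)\}$ thus lies in $\mathbb B(0,d^{3/2})$, and after rescaling, Assumption 2.1 holds with $B=d^2$.

### D.3 Proof of Theorem 4.3

By averaging over its internal randomness, it suffices to consider a deterministic algorithm making at most $nM/32$ calls.

**A simulated oracle.** The simulator has a state $k$, initially $0$. In state $k$ it has revealed $u_1,\dots,u_k$ and $i_0,\dots,i_{k-1}$. It answers a call $(i,x)$ using $\|\cdot\|_{(k)}$ in place of $\|\cdot\|_{(M)}$, and omitting all links $\psi_j$ with $j>k$. If $k<M$ and $i=i_k$, it also reveals $i_k$ and $u_{k+1}$, and increments $k$.

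Let $x$ be a query or the final output, chosen in state $k$. Let $x^\perp$ be its component orthogonal to $u_1,\dots,u_k$. Given the simulated history, each unrevealed $u_j$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the spherical cap bound, each inequality
$$|\langle u_j,x\rangle|\le\tau\|x^\perp\|,\qquad j>k,\tag{14}$$
fails with probability at most $2e^{-d\tau^2/4}=1/(20nd)$. There are at most $(nM/32+1)M\le nd$ of them. So all hold with probability at least $19/20$.

**The simulation is faithful under (14).** The least-length maximizer $a$ for $\|x\|_{(k)}$ lies in the span of $u_1,\dots,u_k,x^\perp$, since projecting onto this span preserves feasibility and value. By (14), $|\langle a,u_j\rangle|\le\tau$ for $j>k$. So $a$ is feasible for $\|x\|_{(M)}$ and is also its least-length maximizer. In particular,
$$\|x\|_{(M)}=\|x\|_{(k)}\ge\|x^\perp\|.$$
For $j>k$, (14) also gives $\psi_j(x)\le\|x^\perp\|$. The omitted links therefore affect neither the value nor the returned subgradient.

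**The state advances slowly.** On entering state $k<M$, the index $i_k$ is uniform among at least $n/2$ indices. So the state is left within $n/16$ calls with conditional probability at most $1/8$. Reaching state $M$ within $nM/32$ calls requires this to happen at least $M/2$ times. By Markov's inequality, that has probability at most $1/4$.

**An early output is inaccurate.** With probability at least $0.7$, the simulation is faithful and $u_M$ is never revealed. Suppose that on this event the output $x$ satisfies $f(x)\le1+\varepsilon\le2$. Then $\|x^\perp\|\le\|x\|_{(M)}\le\sqrt2$, so $|\langle u_M,x\rangle|\le\sqrt2\,\tau$. Telescoping the links and using $\tau^2M\le1/9$,
$$\sum_{j<M}\psi_j(x)\ge\frac1{2\tau^2M}-1\ge\frac1{4\tau^2M}.$$
By Cauchy–Schwarz and $(\tau M)^4\le1/81$,
$$f(x)-1\ge\frac1n\sum_{j<M}\big(\psi_j(x)^2-1\big)\ge\frac1{n\tau^4M^3}\Big(\frac1{16}-\frac1{81}\Big)>\frac1{32n\tau^4M^3}\ge\varepsilon.$$
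This is a contradiction. The algorithm therefore succeeds with probability at most $0.3<2/3$. ∎
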